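# Programming the Core of Network Reliability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network reliability game the agents are the edges of a directed network, and a coalition's value is the probability that its surviving edges connect a source to a target. Bachrach, Meir, Feldman and Tennenholtz showed that failures can make an empty core non-empty, and asked when this happens and how to test for it. We show that the answer can encode hard computations, even in acyclic networks whose edges share one survival probability $r$. For every language in $\mathrm{coNP}^{\mathrm{PP}}$ we build a network of size polynomial in $m$ whose core is non-empty exactly when the first $m$ binary digits of $r$ form a word of the language. This holds for all $r\in[1/m,1-1/m]$ that are not exponentially close to a change in these digits. Hence testing core non-emptiness is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and the core of a network with $n$ edges can vanish and return $2^{n^{\Omega(1)}}$ times as $r$ decreases. We also characterize the monotone simple games that positive survival probabilities can stabilize.

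## 1 Introduction

Suppose the links of a network belong to different owners, who share a reward for delivering a message. If all links work and none is indispensable, then every division of the reward leaves some owners better off on their own. Now let all the links deteriorate together. Small groups lose value, and at some point a stable division may appear. Will there still be one after further deterioration? Can the owners tell whether one exists?

Bachrach, Meir, Feldman and Tennenholtz [1] introduced the *reliability extension* to study such situations. They proved that a monotone simple game with a non-empty core keeps one under failures, and gave a five-edge network in which failures create a core. They also computed the core when there are few agent types. They left open both a characterization of the stable instances and a general algorithm. One might hope that their results are the first cases of a general law, under which lower reliability never harms stability.

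**Our contribution** We show that for directed networks there is no such law. Outside a small exceptional set of values of the common survival probability $r$, stability can be made to follow any $\mathrm{coNP}^{\mathrm{PP}}$ property of the leading digits of $r$ (Theorem 1). For example, a network with $\mathrm{poly}(m)$ edges can be stable precisely when $\lfloor 2^m r\rfloor$ is prime. Core non-emptiness is $\mathrm{coNP}^{\mathrm{PP}}$-complete for each fixed rational $r\in(0,1)$ (Theorem 2). So even free access to the #P-hard coalition values does not make it tractable, unless $\mathrm{P}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$. The largest possible number of intervals of stability with $n$ edges is $2^{n^{\Theta(1)}}$ (Corollary 1).

After the definitions in Section 2, Section 3 builds the network and Section 4 programs it. Section 5 determines which monotone simple games can be stabilized at all, and gives a query lower bound for games with few types. Section 6 discusses related work.

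## 2 Preliminaries

A cooperative game on a set $N$ of $n$ agents is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *simple* if its values are $0$ (losing) and $1$ (winning), and *monotone* if adding agents never lowers the value. The *core* is the set of vectors $p\ge0$ with $p(N)=v(N)$ and $p(C)\ge v(C)$ for all $C$, where $p(C)=\sum_{i\in C}p_i$. It is empty whenever $v(C)+v(N\setminus C)>v(N)$ for some $C$.

**Reliability games** Let each agent $i$ survive independently with probability $r_i$. In the reliability extension of a simple game $v$, the value $v^{\mathbf r}(C)$ is the probability that the survivors of $C$ win. A *network* is a directed acyclic graph without parallel edges, with a source $s$ and a target $t$. Its agents are its edges, and a coalition wins if it contains an $s$–$t$ path. The network is *stable at $r$* if the extension with all survival probabilities equal to $r$ has a non-empty core. Throughout, $q=1-r$ and $I_m=[1/m,1-1/m]$, where $m\ge3$.

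**Counting classes** For a CNF formula $\varphi(x,w)$, let $\#\varphi(x)$ be the number of $w$ satisfying $\varphi(x,w)$. A language is in $\mathrm{NP}^{\mathrm{PP}}$ iff it has the form "there is $u'$ such that $R(u,u',w)$ holds for more than half of all $w$", where $R$ is a polynomial-time predicate and the lengths of $u',w$ are fixed polynomials in $|u|$ [2, 3]. Introducing a variable for each gate of a circuit for $R$ preserves the counts. So for $\mathcal L\in\mathrm{coNP}^{\mathrm{PP}}$ we can compute, in time $\mathrm{poly}(m)$, a CNF formula $\varphi$ and an integer $\tau\ge1$ such that for $u\in\{0,1\}^m$,
$$u\notin\mathcal L\iff\exists u':\ \#\varphi(u,u')\ge\tau.\tag{1}$$

**Weights** A *weight* $c$ is a polynomial in $r$ and $q$ with non-negative integer coefficients. Its value is at most the sum $\|c\|$ of its coefficients. In running times, coefficients are written in binary, while degrees and the parameters $m$ and $\ell$ are written in unary.

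## 3 Networks That Test a Score

We first build a network that is stable when a given set function is negative everywhere, and unstable when it is positive somewhere, up to a small margin.

**Definition 1 (Probes and Scores).** *Let $X$ be a finite set of exits. A probe is a directed acyclic graph without parallel edges, with a root and distinct sinks $t$ and $T_e$ ($e\in X$). Each edge is either ordinary, surviving with probability $r$, or perfect, surviving always. For $D\subseteq X$, add an ordinary edge $(T_e,t)$ for each $e\in D$. The value $h(D)$ of the probe is the probability that the root then reaches $t$. A score is an expression*
$$\Phi(D)=\sum_j c_jh_j(D)-\sum_{e\in D}c'_e-c'_0,$$
*where the $h_j$ are values of probes and $c_j,c'_e,c'_0$ are weights.*

Weights will be represented by *links*, which are two-terminal series-parallel networks of ordinary edges. A link *conducts* if its surviving edges join its terminals. Its *reliability* is the probability that it conducts.

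**Lemma 1.** *Given non-zero weights $W_1,\dots,W_k$ and integers $m,\ell$, we can build in polynomial time links with reliabilities $R_1,\dots,R_k$ such that, for some function $\lambda(r)$ and all $r\in I_m$,*
$$0<\lambda\le2^{-\ell},\qquad |R_i-\lambda W_i|\le2^{-\ell}\lambda.$$

*Proof.* Let $d$ bound the degrees in $q$. Let $Q=1+r+\dots+r^{K-1}$, so that $1/Q=q/(1-r^K)$. Then $P_i=Q^dW_i(r,1/Q)$ is a polynomial in $r$ alone, with non-negative integer coefficients, and
$$Q^dW_i\le P_i\le(1-r^K)^{-d}Q^dW_i.$$
Expand the coefficients in binary, to write every $P_i$ as a sum of terms $2^\beta r^\alpha$. Let $B$ be the largest $\beta$ that occurs.

Put $\delta=r^L$, where $L\ge2$. A *doubled path* consists of two paths of $L$ edges in parallel, and has reliability $2\delta-\delta^2$. For the term $2^\beta r^\alpha$, connect in series $\alpha$ edges, $\beta$ doubled paths, and $B+1-\beta$ paths of $L$ edges. This branch has reliability $\delta^{B+1}2^\beta r^\alpha(1-\delta/2)^\beta$. Link $i$ is the parallel composition of the branches for $P_i$. The first two Bonferroni inequalities give
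$$1-\delta(B+\|P_i\|)\le\frac{R_i}{\delta^{B+1}P_i}\le1.$$
Set $\lambda=\delta^{B+1}Q^d\le\delta K^d$. Then $R_i/(\lambda W_i)$ lies between $1-\delta(B+\|P_i\|)$ and $(1-r^K)^{-d}$. Since $r\le e^{-1/m}$, we can choose first $K$ and then $L$, both polynomially bounded, so that these two bounds are within $2^{-\ell}/\max_i\|W_i\|$ of $1$ and $\lambda\le2^{-\ell}$. □

Now take probes $H_j$ without perfect edges, sharing only their sinks. Add vertices $s,A,Z$ and the edges
$$a=(s,A),\qquad b=(A,t),\qquad z=(s,Z),\qquad e=(T_e,t)\ \text{ for }e\in X.$$
Add also the following links, each with its own internal vertices:

- from $Z$ to the root of $H_j$, with reliability $\gamma_j$;
- from $A$ to $T_e$, with reliability $\mu_e$;
- from $Z$ to $A$, with reliability $\sigma$.

A link may be absent, in which case its reliability is $0$. The resulting network is acyclic. The path $a,b$ will carry nearly all of its value. Agent $z$ competes with this path for the exits, and $\mu_e$ acts as the price of exit $e$.

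Let $\varepsilon$ be the sum of all link reliabilities. Write $g(D)=\sum_j\gamma_jh_j(D)$ and $\mu(D)=\sum_{e\in D}\mu_e$, and define the *excess*
$$\mathrm{ex}(D)=r\,g(D)-r(1-r^2)\,g(X)-r^2q\,(\mu(D)+\sigma).$$

**Lemma 2.** *Let $0<r<1$, $\varepsilon\le r^2/3$ and $\theta=(2|X|+3)\varepsilon^2$. The network is unstable at $r$ if $\max_D\mathrm{ex}(D)>\theta$, and stable at $r$ if $\max_D\mathrm{ex}(D)\le-\theta$.*

*Proof.* Write $v$ for the reliability game, and call the edges of probes and links *inner*. For $\zeta\in\{0,1\}$, let $C(D,\zeta)$ consist of $a$, $b$, the inner edges, the exits in $D$, and also $z$ if $\zeta=1$. We claim that $v(C(D,\zeta))$ is within $\varepsilon^2$ of
$$V(D,\zeta)=r^2+r^2q\,\mu(D)+\zeta\big(r(1-r^2)g(D)+r^2q\,\sigma\big).$$
Let $\Omega$ be the random set of conducting links. Let $f(\Omega)$ be the conditional probability that the coalition connects $s$ to $t$ and at least one of $a,b$ fails. The coalition's value is $r^2+\mathbb E f(\Omega)$, and $f(\emptyset)=0$. On a single link of the three kinds above, $f$ equals respectively
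$$\zeta r(1-r^2)h_j(D),\qquad r^2q\,\mathbf 1[e\in D],\qquad \zeta r^2q.$$
So $V(D,\zeta)=r^2+\mathbb E\sum_{\omega\in\Omega}f(\{\omega\})$. The two random variables agree when $|\Omega|\le1$, and both lie in $[0,|\Omega|]$. Their expectations therefore differ by at most $\mathbb E[|\Omega|(|\Omega|-1)]\le\varepsilon^2$, which proves the claim.

The same argument shows that
$$|v(C)-r\,g(D)|\le\varepsilon^2\tag{2}$$
whenever $C$ contains $z$, the probes and the links into their roots, contains neither $a$ nor $b$, and has $C\cap X=D$.

Suppose $\mathrm{ex}(D)>\theta$, and take the smallest such $C$. The probes cannot be entered without $z$, so $v(N\setminus C)=v(C(X\setminus D,0))$. Thus
$$v(C)+v(N\setminus C)-v(N)\ge r\,g(D)+V(X\setminus D,0)-V(X,1)-3\varepsilon^2=\mathrm{ex}(D)-3\varepsilon^2>0,$$
and the core is empty.

Suppose instead that $\mathrm{ex}(D)\le-\theta$ for all $D$. Pay the inner edges nothing, and set
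$$p_e=\max\{0,\ r^2q\mu_e-2\varepsilon^2\},\qquad p_z=\max\{0,\ r(1-r^2)g(X)+r^2q\sigma-2\varepsilon^2\}.$$
These payments total at most $\varepsilon$. Divide the rest of $v(N)$ equally between $a$ and $b$, so each gets at least $(r^2-\varepsilon)/2\ge\varepsilon$. By monotonicity it suffices to check coalitions $C$ that contain all inner edges. Let $D=C\cap X$.

*Exactly one of $a,b$ is in $C$.* Every $s$–$t$ path in $C$ uses a link, so $v(C)\le\varepsilon\le p(C)$.

*Neither is in $C$.* If $z\notin C$ then $v(C)=0$. Otherwise, by (2),
$$p(C)\ge r\,g(D)-\mathrm{ex}(D)-2(|X|+1)\varepsilon^2\ge r\,g(D)+\varepsilon^2\ge v(C).$$

*Both are in $C$.* Then $C=C(D,\zeta)$, and we need $p(N\setminus C)\le v(N)-v(C)$. This is clear if $p(N\setminus C)=0$. Otherwise some agent outside $C$ has a positive payment, from which the full $2\varepsilon^2$ was deducted. Since $g$ is monotone,
$$V(X,1)-V(D,\zeta)\ge r^2q\,\mu(X\setminus D)+(1-\zeta)\big(r(1-r^2)g(X)+r^2q\sigma\big)\ge p(N\setminus C)+2\varepsilon^2,$$
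and the claim above gives the required inequality. □

The excess contains the unwanted term $g(X)$, which we cannot expect to compute. We cancel it inside the network, using a second copy of each probe.

**Lemma 3.** *Given a score $\Phi$ and integers $m,\ell$, we can build in polynomial time a network that, for every $r\in I_m$, is unstable at $r$ if $\max_D\Phi(D)\ge2^{-\ell}$ and stable at $r$ if $\max_D\Phi(D)\le-2^{-\ell}$.*

*Proof.* Replace each perfect edge by $K$ disjoint paths of two ordinary edges. These all fail with probability at most $(1-m^{-2})^K$, so a polynomial $K$ changes $\Phi$ by at most $2^{-\ell-1}$. We may therefore assume that there are no perfect edges and that the margin is $2^{-\ell-1}$.

For each probe $H_j$ add a *frozen copy*, which has private copies of all vertices $T_e$ and all edges $(T_e,t)$. This is a probe whose value is $h_j(X)$ for every $D$. Form the network of Lemma 2, and assign weights to its links as follows, omitting links of weight zero:

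| Link into | Weight |
|---|---|
| the root of $H_j$ | $qr^2c_j$ |
| the root of its frozen copy | $q^2(1+r)c_j=q(1-r^2)c_j$ |
| $T_e$ | $rc'_e$ |
| $A$ | $rc'_0$ |

If each reliability were exactly $\lambda$ times its weight, we would have
$$g(D)=\lambda q\sum_jc_j\big(r^2h_j(D)+(1-r^2)h_j(X)\big),\qquad g(X)=\lambda q\sum_jc_jh_j(X),$$
and hence $\mathrm{ex}(D)=\lambda r^3q\,\Phi(D)$.

Build the links by Lemma 1 with precision $\ell'$. Let $k$ be their number and $W$ the sum of the norms of their weights. The excess is linear in the link reliabilities, with coefficients in $[-1,1]$. So
$$|\mathrm{ex}(D)-\lambda r^3q\,\Phi(D)|\le k2^{-\ell'}\lambda,\qquad \varepsilon\le(W+k)\lambda,\qquad \varepsilon^2\le(W+k)^22^{-\ell'}\lambda.$$
Here $r^3q\ge m^{-4}$, and $k,W$ do not depend on $\ell'$. For a polynomially large $\ell'$ we thus get $\varepsilon\le r^2/3$ and $\theta+k2^{-\ell'}\lambda<\lambda r^3q\,2^{-\ell-1}$. Lemma 2 now applies. □

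## 4 The Core of Network Reliability Games

### 4.1 Counting with probes

A score uses probes only with positive coefficients, and probes are monotone. To express an arbitrary counting function as a score, we pass through an intermediate class.

**Definition 2 (Clause Functions).** *Let $y_1,y_2,\dots$ be finitely many independent bits, each either constant or equal to $1$ with probability $r$. For a set $S$ of indices, let $y(S)$ be the OR of the bits in $S$. A clause function of $x\in\{0,1\}^k$ is an expression*
$$U(x)=\mathbb E_y\prod_l\big(1-\pi_l\,y(S_l)\big),$$
*where each $\pi_l$ is either $r$ or a literal $x_i$ or $1-x_i$. Factors may repeat.*

The first step is polynomial interpolation, a standard device in counting reductions [4, 5]. We carry it out with $r$ as an indeterminate.

**Lemma 4.** *Given a CNF formula $\varphi(x,w)$, we can compute in polynomial time clause functions $U_\kappa$ and integer polynomials $a_\kappa(r)$ and $\Delta(r)$ with*
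$$\sum_\kappa a_\kappa(r)U_\kappa(x)=\Delta(r)\,\#\varphi(x),$$
*where $\Delta\ge m^{-\mathrm{poly}(|\varphi|)}$ on $I_m$. The size $|\varphi|$ includes the number of variables.*

*Proof.* Let $\varphi$ have $d$ variables in all, and take a random bit $y_\pi$ for each of the $2d$ literals $\pi$. Consider the clauses of $\varphi$, as sets of literals, together with the $d$ pairs of complementary literals. Call these sets $S_1,\dots,S_M$. Put
$$\nu(y)=\sum_{l=1}^My(S_l)+(M+1)\sum_\pi y_\pi,\qquad \nu^*=M+(M+1)d.$$
Then $0\le\nu\le\bar\nu:=M+2(M+1)d$. We have $\nu(y)=\nu^*$ iff all $M$ sets are hit and exactly $d$ bits are $1$. This says that $y$ is the set of true literals of a satisfying assignment. Each such $y$ has probability $(rq)^d$.

Let $\chi(x,y)=\prod_\pi\big(1-(1-\pi(x))y_\pi\big)$, where $\pi$ ranges over the literals of $x$. If $y$ encodes an assignment, $\chi$ is the indicator that it extends $x$. Since $q^{y(S)}=1-r\,y(S)$, the expression
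$$U_\kappa(x)=\mathbb E_y\big[\chi(x,y)\,q^{\kappa\nu(y)}\big]$$
is a clause function. Define the $a_\kappa$ by
$$\Lambda(\xi)=\prod_{0\le i\le\bar\nu,\ i\ne\nu^*}(\xi-q^i)^2=\sum_\kappa a_\kappa(r)\xi^\kappa.$$
Their degrees and the bit lengths of their coefficients are polynomially bounded. Then
$$\sum_\kappa a_\kappa U_\kappa(x)=\mathbb E_y\big[\chi(x,y)\Lambda(q^{\nu(y)})\big]=\Lambda(q^{\nu^*})(rq)^d\,\#\varphi(x).$$
Take $\Delta=\Lambda(q^{\nu^*})(rq)^d$. The lower bound holds because $|q^{\nu^*}-q^i|\ge m^{-\bar\nu}$ on $I_m$ for every $i$ in the product. □

Interpolation produces coefficients of both signs. The second step lets us change a sign.

**Lemma 5.** *Given a clause function $U$, we can compute in polynomial time weights $c_j$ and clause functions $U_j$ with $1-U=\sum_jc_jU_j$.*

*Proof.* Telescoping gives
$$1-U=\sum_l\mathbb E_y\Big[\pi_l\,y(S_l)\prod_{l'<l}\big(1-\pi_{l'}y(S_{l'})\big)\Big].$$
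Split the event $y(S_l)=1$ according to the first bit of $S_l$ that equals $1$. Each part has probability $0$ or $r^\alpha q^\beta$, and conditioning on it only makes some bits constant. If $\pi_l=r$, include it in the weight. If $\pi_l$ is a literal, write it as the factor $1-(1-\pi_l)y_0$, where $y_0$ is a new bit that is constantly $1$. □

**Lemma 6.** *Given a CNF formula $\varphi(x,w)$, an integer polynomial $P(r,x)$ as a list of monomials, and $m$, we can build in polynomial time a network with the following property. For $r\in I_m$, let*
$$\Psi(r)=\max_{x\in\{0,1\}^k}\big(4\,\#\varphi(x)+P(r,x)\big).$$
*The network is unstable at $r$ if $\Psi(r)\ge1$, and stable at $r$ if $\Psi(r)\le-1$.*

*Proof.* Every monomial in $x$ is a clause function, by the last step of the preceding proof. By Lemma 4, $F=\Delta\cdot(4\,\#\varphi+P)$ is therefore a combination of clause functions with coefficients in $\mathbb Z[r]$. Write each coefficient as a difference of two weights. Apply Lemma 5 to each term $+cU$, so that all clause functions appear with a minus sign. Then write $-cU=c(1-U)-c$. This gives
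$$F(x)=\sum_jc_j\big(1-U_j(x)\big)+c^+-c^-$$
with weights $c_j,c^+,c^-$. Fix a polynomially bounded $\ell\ge0$ with $\Delta\ge2^{1-\ell}$ on $I_m$.

Let $X$ consist of a block of $K$ exits for each of the $2k$ literals of $x$. Let $D_x$ be the union of the blocks of the literals that are true under $x$. Represent a clause function $U$ by the following probe.

- For each bit there is a vertex. It is joined from the root by an ordinary edge if the bit is random, by a perfect edge if it is constantly $1$, and not at all if it is constantly $0$.
- For each factor $l$ there is a vertex, entered by perfect edges from the vertices of the bits in $S_l$.
- If $\pi_l=r$, this vertex has an ordinary edge to $t$. If $\pi_l$ is a literal, it has perfect edges to all $T_e$ in the block of that literal.

Conditioned on some exit surviving in every block of $D_x$, the root reaches $t$ with probability exactly $1-U(x)$. So $|h(D_x)-(1-U(x))|\le kq^K$. The constant $1$ is the value of a probe with one perfect edge to $t$. For a polynomially large $K$ we thus get a score $\Phi_0$ with
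$$|\Phi_0(D_x)-F(x)|\le2^{-\ell}\quad\text{for all }x\text{ and all }r\in I_m.$$
Also $\Phi_0(D)\le\Gamma:=\|c^+\|+\sum_j\|c_j\|$ for every $D$.

It remains to penalize sets that are not of the form $D_x$. Consider the pairs $(e,f)$ where, for some $i$, $e$ is in the block of $x_i$ and $f$ is in the block of $1-x_i$. Let $\Pi(D)$ count the pairs of which $D$ contains both members or neither. Then $\Pi(D)=0$ iff $D=D_x$ for some $x$.

Write $d_e=\mathbf 1[e\in D]$. The probe with perfect edges from its root to $T_e$ and $T_f$ has value $h_{ef}=r(d_e+d_f)-r^2d_ed_f$, and
$$-r^2\,\mathbf 1[d_e=d_f]=2h_{ef}(D)-r(1+q)(d_e+d_f)-r^2.$$
The right side is a score. Hence so is $\Phi=\Phi_0-m^2(\Gamma+1)r^2\Pi$. It equals $\Phi_0$ on the sets $D_x$ and is at most $-1$ on all other sets. So $\Psi\ge1$ implies $\max\Phi\ge2^{-\ell}$, and $\Psi\le-1$ implies $\max\Phi\le-2^{-\ell}$. Apply Lemma 3. □

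### 4.2 Patterns of stability

Let $\mathrm{bits}_m(r)$ be the $m$-bit representation of $\lfloor2^mr\rfloor$. Call $r$ *$m$-regular* if $r\in I_m$ and $r$ is at distance at least $4^{-m}$ from every multiple of $2^{-m}$. The second condition removes a set of measure at most $2^{1-m}$.

**Theorem 1 (Programming the Core).** *Let $\mathcal L\in\mathrm{coNP}^{\mathrm{PP}}$. Given $m$, we can build in time $\mathrm{poly}(m)$ a network $G_m$ such that for every $m$-regular $r$,*
$$G_m\text{ is stable at }r\iff\mathrm{bits}_m(r)\in\mathcal L.$$

*Proof.* The idea is that a blocking coalition guesses the digits of $r$, and pays a quadratic penalty for a wrong guess. Take $\varphi(u,u',w)$ and $\tau$ from (1), and let $d$ be the length of $w$. Add a string $u''$ of $K=m+d+2$ variables that occur in no clause, and put $x=(u,u',u'')$. Let $J(x)$ be the integer whose binary digits are $u$ followed by $u''$; it is linear in $x$. Apply Lemma 6 with
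$$P(r,x)=2-4\tau-\big(2^{m+K}r-J(x)\big)^2.$$

Suppose $\mathrm{bits}_m(r)\notin\mathcal L$. Choose $u,u''$ so that $J=\lfloor2^{m+K}r\rfloor$. Then $u=\mathrm{bits}_m(r)$ and the square is less than $1$. With $u'$ as in (1), we get $\Psi(r)\ge1$.

Suppose $\mathrm{bits}_m(r)\in\mathcal L$, and consider any $x$. If $u=\mathrm{bits}_m(r)$, then $\#\varphi\le\tau-1$, so $4\,\#\varphi+P\le-2$. Otherwise a multiple of $2^{-m}$ lies weakly between $r$ and $J/2^{m+K}$. Regularity gives $|2^{m+K}r-J|\ge2^{K-m}=2^{d+2}$, so
$$4\,\#\varphi+P\le2^{d+2}+2-4^{d+2}\le-1.$$
Hence $\Psi(r)\le-1$. □

**Theorem 2.** *For every fixed rational $r\in(0,1)$, deciding whether a network is stable at $r$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions. Core non-emptiness remains in this class for all simple base games given by Boolean circuits, with rational survival probabilities as input.*

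*Proof.* For hardness, substitute the input word $u$ into (1). Apply Lemma 6 with $x=u'$, with $P=2-4\tau$, and with an interval that contains $r$. Then $\Psi\ge2$ if $u\notin\mathcal L$, and $\Psi\le-2$ if $u\in\mathcal L$.

For membership we use a short certificate of emptiness, as in [6]. The core is an intersection of half-spaces in $\mathbb R^n$. By Helly's theorem it is empty iff at most $n+1$ of them already have empty intersection. Guess these, compute the coalition values involved with a #P oracle, and verify infeasibility by linear programming. This puts emptiness in $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$. □

Theorem 2 also gives a converse to Theorem 1. For any polynomial-time family $G_m$, consider the words $u$ such that $G_{|u|}$ is stable at the midpoint of the dyadic interval with digits $u$. These words form a language in $\mathrm{coNP}^{\mathrm{PP}}$.

**Corollary 1.** *There is $c>0$ such that, for all large $n$, some network with at most $n$ edges has at least $2^{n^c}$ maximal intervals of stability. No network with $n$ edges has more than $n2^{n^2}+1$.*

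*Proof.* Apply Theorem 1 to the words ending in $0$. For $m\ge4$, the $2^{m-1}$ odd multiples of $2^{-m-1}$ in $[1/4,3/4]$ are $m$-regular, and $G_m$ is alternately stable and unstable at them. Its size is polynomial in $m$, which gives the lower bound.

By the Bondareva–Shapley theorem [7], stability is equivalent to one linear inequality in the coalition values for each minimal balanced collection. Such a collection has at most $n$ members, so there are at most $2^{n^2}$ inequalities. Each is a polynomial inequality of degree at most $n$ in $r$. Every gap between intervals of stability begins at a root of one of these polynomials that is not identically zero. □

The inverse-polynomial gap below $r=1$ in Theorem 1 is necessary. Consider a network with an $s$–$t$ path. If some edge lies on every such path, paying it everything is stable at all $r$. Otherwise, a core vector satisfies $p_i\le v^r(N)-v^r(N\setminus\{i\})\le(n-1)q$ for every $i$, while $v^r(N)\ge1-nq$. So the network is unstable whenever $q<1/n^2$.

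## 5 General Reliability Games

We now allow individual survival probabilities and arbitrary monotone simple base games with $v(N)=1$.

### 5.1 Which games can be stabilized

Observation 1 of [1] stabilizes a five-edge bridge network, and notes that the same probabilities fail when the bridge is removed. The difference between these two networks turns out to be the only obstruction. Call a game *disconnected* if $N$ splits into two winning coalitions such that each minimal winning coalition lies inside one of them. Otherwise call it *connected*.

**Theorem 3.** *If a monotone simple game is connected, then $v^{\mathbf r}$ has a non-empty core for some $\mathbf r\in(0,1)^n$. If it is disconnected, the core is empty for all $\mathbf r\in(0,1]^n$.*

*Proof.* In a disconnected game the two parts have values $\alpha,\beta>0$, and $v^{\mathbf r}(N)=\alpha+\beta-\alpha\beta<\alpha+\beta$.

Let the game be connected. Agents in no minimal winning coalition can be paid zero and ignored. We grow a winning set $S$, with survival probabilities in $(0,1)$ and payoffs $p$, such that $p(S)=v^{\mathbf r}(S)$ and $p(C)>v^{\mathbf r}(C)$ for $\emptyset\ne C\subsetneq S$. Start with a minimal winning coalition, probabilities $1/2$ and equal payoffs.

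If $S\ne N$, connectivity gives a minimal winning coalition $M$ that meets both $S$ and its complement. Choose it so that $B=M\setminus S$ is smallest. Any minimal winning coalition inside $S\cup B$ meets $S$, since $B\subsetneq M$ loses. By the choice of $B$, it therefore lies in $S$ or contains $B$.

Give the members of $B$ survival probabilities in $(0,1)$ with product $\eta$. For $C\subseteq S$ and $B'\subseteq B$,
$$v^{\mathbf r}(C\cup B')=v^{\mathbf r}(C)+\mathbf 1[B'=B]\,\eta f(C),$$
where $f(C)$ is the probability that the survivors of $C$ lose alone but win with $B$. We have $f(\emptyset)=0$. Also $f(S)>0$, since the survivors may be exactly $M\cap S$.

Share the new value $\eta f(S)$ equally among $S\cup B$, on top of the old payoffs. The strict inequalities hold when $C=\emptyset$ and $B'\ne\emptyset$, and when $C=S$ and $B'\ne B$. For $\emptyset\ne C\subsetneq S$ they hold once $\eta$ is smaller than every old slack. We may thus replace $S$ by $S\cup B$ and continue. □

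### 5.2 Games with few agent types

Agents of one *type* are interchangeable in the base game and have the same survival probability. The *profile* of a coalition lists how many agents of each type it has. The algorithm of [1] evaluates the base game on every profile, which takes $O(n^k)$ evaluations for a fixed number $k$ of types. When the base game is a black box, this exponent is optimal up to an additive constant.

**Theorem 4.** *Let $k,y\ge1$. Consider monotone simple games with $n=ky+4$ agents in $k+4$ given types, and given rational survival probabilities. Any algorithm that decides core non-emptiness of the extension with error probability at most $1/3$ needs at least $(y+1)^k/(3(ky+1))$ queries to the base game in the worst case.*

*Proof.* We replace the bridge in the example of [1] by a game $u$ on a set $Y$ of $k$ types, with $y$ agents each. There are four further agents $a,b,c,d$. A coalition wins if it contains $\{a,b\}$, or $\{c,d\}$, or $\{a,d\}$ together with a winning coalition of $u$.

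Set $r_a=r_d=1$ and $r_b=\theta/(1+\theta)$, and let all other agents survive with probability $1/2$. With $\rho=u^{\mathbf r}(Y)$,
$$v^{\mathbf r}(N)=r_b+r_c+\tfrac12(1-r_b)(\rho-\theta).$$
If $\rho<\theta$, the coalitions $\{a,b\}$ and $\{c,d\}$ cannot both be satisfied. If $\rho\ge\theta$, paying $r_b$ to $a$ and the rest to $d$ gives a core vector.

Some size $j\ge1$ is shared by at least $(y+1)^k/(ky+1)$ profiles of $Y$. Let $u_0$ win exactly on the sets of size greater than $j$. For each profile $\pi$ of size $j$, let $u_\pi$ win on these sets and also on the sets of profile $\pi$. All these games are monotone. With $\theta=u_0^{\mathbf r}(Y)+2^{-ky}$, the core is empty for $u_0$ and non-empty for every $u_\pi$.

A query distinguishes $u_\pi$ from $u_0$ only if its part in $Y$ has profile $\pi$. So on $u_0$ the algorithm must query each such profile with probability at least $1/3$. Summing over the profiles gives the bound. □

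## 6 Conclusions and Related Work

We showed that the stability of a directed network can depend on its survival probability in an essentially arbitrary $\mathrm{coNP}^{\mathrm{PP}}$ fashion. This determines the complexity of the core non-emptiness problem left open in [1].

The closest subsequent work is by Bachrach, Kash and Shah [8]. They proved that a totally balanced game, one in which every subgame has a non-empty core, stays totally balanced as failure probabilities grow. Bachrach and Shah [9] gave algorithms for weighted voting games with failures, and found in simulations that failures increase stability on average. Corollary 1 shows how badly such monotonicity can fail when only the game itself is known to be stable. It does not contradict the preservation result of [1], which starts from a stable base game.

For graph games, core non-emptiness is coNP-complete [10], and Greco et al. [6] proved membership in coNP whenever values are computable in polynomial time. Our membership proof adds an oracle to that argument. Evaluating network reliability is #P-hard [4, 5]. This alone says nothing about stability, since putting one edge in series with any network makes it stable. Reliability polynomials are known to cross many times [11], but two distinct ones cross no more often than their degree allows. Our superpolynomial oscillation comes from changes in the blocking coalition, and is closer in spirit to Carstensen's examples in parametric network optimization [12]. The proof of Theorem 4 hides a profile in one layer of a threshold game, much as Aziz and de Keijzer [13] hide a coalition in their lower bound for finding agent types.

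Our networks are large, and their core constraints are violated by very small amounts. The results therefore concern the exact core, and several questions remain. How hard is it to approximate the least-core value within an inverse-polynomial error? Does Theorem 1 hold for undirected or planar networks? What is the best exponent in Corollary 1?

## References

[1] Y. Bachrach, R. Meir, M. Feldman and M. Tennenholtz. Solving cooperative reliability games. *UAI*, 2011. arXiv:1202.3700.

[2] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM* 38, 1991.

[3] M. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR* 9, 1998.

[4] L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8, 1979.

[5] J. S. Provan and M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12, 1983.

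[6] G. Greco, E. Malizia, L. Palopoli and F. Scarcello. On the complexity of core, kernel, and bargaining set. *Artificial Intelligence* 175, 2011.

[7] L. Shapley. On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 1967.

[8] Y. Bachrach, I. Kash and N. Shah. Agent failures in totally balanced games and convex games. *WINE*, 2012.

[9] Y. Bachrach and N. Shah. Reliability weighted voting games. *SAGT*, 2013.

[10] X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19, 1994.

[11] A. Kelmans. Crossing properties of graph reliability functions. *Journal of Graph Theory* 35, 2000.

[12] P. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.

[13] H. Aziz and B. de Keijzer. Complexity of coalition structure generation. *AAMAS*, 2011. arXiv:1101.1007.
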